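\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{Convergence of Message Passing for Linear Systems beyond Diagonal Dominance: An Exact Criterion and a Complexity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the message-passing solver for a sparse linear system converges. The solver is known as Gaussian Belief Propagation (BP) when the matrix is symmetric. For almost every symmetric matrix, definite or not and on any graph, we show that it converges if and only if the infinite unwrapped tree defines an invertible operator and an associated non-backtracking matrix has spectral radius below one. This radius is the exact convergence rate. In particular, a locally stable fixed point is almost always reached. When the tree operator is not invertible, the variance estimates are dense in the real line and obey a Cauchy limit law. Non-symmetric systems behave very differently: deciding convergence is PSPACE-hard. This holds even if the degrees are bounded, the answer survives almost every perturbation of a fixed size, and diagonal dominance fails in only one row, by an arbitrarily small amount.
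\end{abstract}

\section{Introduction}\label{sec1}

Estimation, control and optimisation over networks lead to large sparse linear systems $Ax=b$, which must often be solved using only communication between neighbours. Message passing is attractive for this task because it has no step size to tune and is exact on acyclic graphs.

For a symmetric positive definite $A$, the method is the Gaussian Belief Propagation (BP) algorithm \cite{Weiss,Shental}. Its convergence was proved under diagonal dominance in \cite{Weiss}, and under walk-summability in \cite{MJW,MVR}. It was also shown in \cite{MJW} that the variances converge if the infinite unwrapped tree is strictly positive definite, and that the Gaussian interpretation breaks down if it is indefinite. Necessary and sufficient conditions were given in \cite{Su1,Su2} for runs whose precision messages stay positive. As an algebraic procedure, however, the algorithm continues through negative messages, and it applies equally to indefinite matrices. The conditions above do not describe such runs.

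The algorithm was extended to non-symmetric matrices in \cite{Cai,Fanaskov}. Zhang, Cai and Fu \cite{ZCF} then used a purely algebraic analysis to show that, under generalised diagonal dominance, it obeys the same rate bound as in the symmetric case. Their work leaves two questions. What governs convergence when neither dominance nor positivity is assumed? And does symmetry remain irrelevant there?

The aim of this paper is to answer both questions. Our contributions are as follows.
\begin{itemize}
\item We prove a dichotomy for the precision messages of almost every symmetric system (Theorem~\ref{thm:1}). They converge geometrically if the unwrapped tree is invertible. Otherwise the variance estimates wander densely, with an explicit Cauchy law.
\item We deduce a necessary and sufficient condition for convergence, together with the exact rate (Theorem~\ref{thm:2}). The condition is equivalent to the existence of a locally stable fixed point.
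\item We show that a stable fixed point reveals the inertia of $A$ (Theorem~\ref{thm:3}). Consequently, for almost every Gaussian model, a single negative precision message rules out convergence (Corollary~\ref{cor:1}).
\item We show that the analogy between symmetric and non-symmetric systems ends at diagonal dominance. One slightly non-dominant row makes convergence PSPACE-hard to decide, even up to sets of measure zero (Theorem~\ref{thm:4}).
\end{itemize}

Several tools are borrowed. The spectral facts in Section~\ref{sec4:2} belong to the theory of periodic Jacobi matrices on trees \cite{ABS,KLW}. Fixed points of Gaussian BP have recently been studied through this theory in \cite{Watanabe}, and no novelty is claimed for that connection. Our concern is the actual trajectory of the algorithm. For this we combine Chebyshev approximation, as in \cite{DMS}, with Boole's identity \cite{Loomis} and the value distribution principle of \cite{BP}. Theorem~\ref{thm:3} adapts a homotopy from \cite{WF}.

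Section~\ref{sec2} states the problem and Section~\ref{sec3} recalls the algorithm. Section~\ref{sec4} contains the preliminary analysis. Sections~\ref{sec5} and~\ref{sec6} treat symmetric and non-symmetric systems, respectively. Section~\ref{sec7} gives examples and Section~\ref{sec8} concludes.

\section{Problem Formulation}\label{sec2}

Consider $Ax=b$ with $A=\{a_{ij}\}\in\mathbb{R}^{n\times n}$, and write $x^\star=A^{-1}b$. The {\em induced graph} $G=\{V,E\}$ has $V=\{1,\ldots,n\}$, and it joins $i\ne j$ when $a_{ij}\neq0$ or $a_{ji}\ne0$. We assume that $G$ is connected and that both entries are non-zero on each edge. The set of neighbours of $i$ is $N_i$. The spectral radius is denoted by $\rho(\cdot)$.

For a matrix with positive diagonal, let $\varrho_i=\sum_{j\ne i}|a_{ij}|/a_{ii}$. Row $i$ is {\em dominant} if $\varrho_i<1$. The results of \cite{ZCF} apply when, possibly after a diagonal similarity, $\varrho_i\varrho_j<1$ on every edge.

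Our problem is to describe, for a given $G$, the set of matrices on which message passing converges. ``Almost every'' refers to Lebesgue measure on the diagonal and edge entries, with $a_{ij}=a_{ji}$ counted once in the symmetric case. Remark~\ref{rem:ae} shows that this qualification cannot be dropped.

\section{The Distributed Solver}\label{sec3}

Algorithm~\ref{alg1} is an equivalent form of the solver in \cite{ZCF}. We call $a_{i\to j}^{(k)}$ the {\em precision messages}. They do not depend on $b$. In Gaussian BP, $1/a_i^{(k)}$ is the variance estimate at node $i$.

\begin{algorithm}[ht]
\caption{(Message-passing Solver)}\label{alg1}
\begin{itemize}
\item \textbf{Initialisation:} Set $a_{i\to j}^{(0)}=a_{ii}$ and $b_{i\to j}^{(0)}=b_i$ for all $j\in N_i$.
\item \textbf{Main loop:} For $k=1,2,\ldots$, node $i$ sends to each $j\in N_i$
\begin{align}
a_{i\to j}^{(k)}=a_{ii}-\sum_{v\in N_i\backslash j}\frac{a_{iv}a_{vi}}{a_{v\to i}^{(k-1)}},\qquad
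b_{i\to j}^{(k)}=b_i-\sum_{v\in N_i\backslash j}\frac{a_{iv}b_{v\to i}^{(k-1)}}{a_{v\to i}^{(k-1)}}.\label{eq:alg}
\end{align}
It computes $a_i^{(k)}$ and $b_i^{(k)}$ by the same formulas, with the sums taken over all of $N_i$, and sets $x_i^{(k)}=b_i^{(k)}/a_i^{(k)}$.
\end{itemize}
\end{algorithm}

Each denominator is a non-zero rational function of the entries, and also of $t$ along any line $A-tI$. After discarding a null set, we may therefore assume that the matrix is invertible and that no division by zero occurs.

\begin{defn}\label{def:conv}
Algorithm~\ref{alg1} {\em converges on $A$} if all the quantities it computes have finite limits, for every $b$ and every choice of the initial values $b_{i\to j}^{(0)}$.
\end{defn}

As is customary for linear iterations, we leave the initial values of the linear part free. The precision messages always start from $a_{ii}$. This freedom is needed only for the lower bound in Lemma~\ref{lem:1}, where an arbitrarily small change of the standard values suffices.

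\begin{defn}\label{def:fp}
A {\em fixed point} is a family of non-zero reals $\alpha_{i\to j}$ and $\alpha_i$ such that
\begin{align}
\alpha_{i\to j}=a_{ii}-\sum_{v\in N_i\backslash j}\frac{a_{iv}a_{vi}}{\alpha_{v\to i}},\qquad
\alpha_i=a_{ii}-\sum_{v\in N_i}\frac{a_{iv}a_{vi}}{\alpha_{v\to i}}.\label{eq:fp}
\end{align}
Put $\zeta_{v\to i}=-a_{iv}/\alpha_{v\to i}$ and $\beta_{ij}=\zeta_{i\to j}\zeta_{j\to i}$. Let $B$ and $J$ be the matrices indexed by directed edges whose non-zero entries are
\begin{align*}
B_{i\to j,\,v\to i}=\zeta_{v\to i},\qquad J_{i\to j,\,v\to i}=\frac{a_{iv}a_{vi}}{\alpha_{v\to i}^2},\qquad v\in N_i\backslash j.
\end{align*}
The fixed point is {\em attracting} if $\rho(J)<1$. It is {\em stable} if, in addition, $\rho(B)<1$.
\end{defn}

Here $J$ is the Jacobian of the precision update. For symmetric $A$, it is the entrywise square of $B$.

\section{Preliminary Analysis for Loopy Graphs}\label{sec4}

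\subsection{The Error Recursion}

The following is an edgewise form of the error system used in \cite{ZCF}. Define
\begin{align*}
\epsilon_{i\to j}^{(k)}=b_{i\to j}^{(k)}-a_{i\to j}^{(k)}x_i^\star-a_{ij}x_j^\star .
\end{align*}
Let $\zeta^{(k)}$ and $B_k$ be defined as $\zeta$ and $B$, with $a^{(k)}$ in place of $\alpha$. Substituting $b=Ax^\star$ into (\ref{eq:alg}) gives
\begin{align}
\epsilon^{(k+1)}=B_k\epsilon^{(k)},\qquad
x_i^{(k+1)}-x_i^\star=\frac{1}{a_i^{(k+1)}}\sum_{v\in N_i}\zeta_{v\to i}^{(k)}\epsilon_{v\to i}^{(k)}.\label{eq:err}
\end{align}

\begin{lem}\label{lem:1}
Suppose the precision messages converge to a fixed point. Then
\begin{align*}
\limsup_{k\to\infty}\|\epsilon^{(k)}\|^{1/k}\le\rho(B),
\end{align*}
with equality for all $\epsilon^{(0)}$ outside a proper subspace. If adjacent edges have distinct values of $\beta$, then $\limsup\|x^{(k)}-x^\star\|^{1/k}=\limsup\|\epsilon^{(k)}\|^{1/k}$.
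\end{lem}

\begin{IEEEproof}
The upper bound follows from $B_k\to B$, using a norm in which $\|B\|$ is close to $\rho=\rho(B)$.

For the lower bound, assume $\rho>0$. Call the graph left after repeatedly deleting leaves the {\em core}. The matrices $B_k$ and $B$ share a block triangular form in which every diagonal block is nilpotent, except that of the core. If $\epsilon^{(0)}$ is supported on the core, its core part evolves by that block. The block is invertible: at each node it maps incoming errors to outgoing errors by $(\mathbf{1}\mathbf{1}^T-I)\,\mathrm{diag}\{\zeta^{(k)}_{v\to i}\}$, a matrix of order at least two.

Split core vectors as $u+w$, according to the eigenvalues of $B$ of modulus $\rho$ and of smaller modulus. For small $s>0$, choose a norm of the form $\max\{\|u\|,\|w\|\}$ in which the core block satisfies
\begin{align*}
\|Bu\|\ge(\rho-s)\|u\|,\qquad \|Bw\|\le(\rho-3s)\|w\|.
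\end{align*}
Once $\|B_k-B\|\le s$, the cone $\|w\|\le\|u\|$ is invariant, and $\|u\|$ is multiplied by at least $\rho-2s$ in each step. By invertibility, some non-zero initial vector reaches this cone. The largest growth rate is attained on a basis, so it equals $\rho$. The vectors with a smaller rate form a proper subspace.

For the last claim, let $(Hp)_i=\sum_{v\in N_i}\zeta_{v\to i}p_{v\to i}$. Suppose $Bp=\lambda p$ and $Hp=0$ with $p\ne0$. Then $\lambda p_{i\to j}=-\zeta_{j\to i}p_{j\to i}$ for every directed edge. Hence $\beta_{ij}=\lambda^2$ on every edge in the support of $p$. Since $Hp=0$, this support contains two adjacent edges, which is excluded. So the pair $(H,B)$ is observable. By (\ref{eq:err}) and continuity, for large $k$, $\|\epsilon^{(k)}\|$ is at most a constant times $\max_{1\le l\le2|E|}\|x^{(k+l)}-x^\star\|$. The opposite bound is immediate from (\ref{eq:err}).
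\end{IEEEproof}

\subsection{The Infinite Unwrapped Tree}\label{sec4:2}

Let $A$ be symmetric. The nodes of the {\em infinite unwrapped tree} rooted at $i$ are the non-backtracking walks in $G$ starting at $i$. Each walk is joined to its one-step extensions and is labelled by its last node. Copying the entries of $A$ onto this tree gives a bounded self-adjoint operator $\breve A$ on $\ell^2$. A change of root gives an isomorphic tree. We denote the spectrum of $\breve A$ by $\Sigma$.

Let $\mu_i$ be the spectral measure of $\breve A$ at a root $i$. Let $\mu_{i\to j}$ be the corresponding measure after the branch through $j$ is deleted. We write $\bullet$ for either kind of index, and $\mu_\bullet^{(k)}$ for the measure obtained by cutting the tree at depth $k$. Three facts will be used.
\begin{itemize}
\item $\Sigma=\bigcup_i\mathrm{supp}\,\mu_i$.
\item All these probability measures are supported in $[-M,M]$, where $M$ is the largest absolute row sum of $A$.
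\item The moments of $\mu_\bullet^{(k)}$ and $\mu_\bullet$ agree up to order $2k$, since closed walks of that length stay within depth $k$.
\end{itemize}
On the upper half-plane $\mathbb{H}$, define
\begin{align*}
m_\bullet^{(k)}(z)=\int\frac{d\mu_\bullet^{(k)}(x)}{x-z},\qquad
m_\bullet(z)=\int\frac{d\mu_\bullet(x)}{x-z},\qquad \alpha_\bullet(z)=\frac1{m_\bullet(z)}.
\end{align*}
Elimination from the leaves shows that $1/m_\bullet^{(k)}(z)$ is the quantity $a_\bullet^{(k)}$ computed by Algorithm~\ref{alg1} for $A-zI$ \cite{Weiss}. Agreement of the moments gives $m_\bullet^{(k)}\to m_\bullet$ on $\mathbb{H}$. Hence $\alpha(z)$ satisfies (\ref{eq:fp}) for $A-zI$.

\begin{lem}\label{lem:2}
There is a finite set $F\subset\mathbb{R}$ such that all $m_\bullet$ extend analytically, without zeros, across each interval of $\mathbb{R}\backslash F$. Each interval is of one of two types.
\begin{itemize}
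\item A {\em gap} is disjoint from $\Sigma$, and all $m_\bullet$ are real on it.
\item A {\em band} is contained in $\Sigma$, and for some node $i$ we have $\im m_i>0$ on it outside a discrete set.
\end{itemize}
\end{lem}

\begin{IEEEproof}
We follow \cite{ABS}. The functions $m_{i\to j}$ solve the square polynomial system
\begin{align*}
m_{i\to j}\Big(a_{ii}-z-\sum_{v\in N_i\backslash j}a_{iv}^2m_{v\to i}\Big)=1.
\end{align*}
Its Jacobian at this solution is $-zI+O(1)$ for large $z$. A solution with a non-singular Jacobian is algebraic over the coefficient field \cite[Ch.~VIII, \S5]{Lang}, which here is $\mathbb{C}(z)$. Thus all $m_\bullet$ are algebraic functions, with finitely many singular points and zeros. This defines $F$.

For real $t\notin F$, we have $-\im\alpha_i=\sum_{v\in N_i}a_{iv}^2\,\im m_{v\to i}$, and every term is non-negative. So all $m_\bullet$ are real on an interval if all $m_i$ are. Otherwise some $\im m_i$ is real-analytic and not identically zero there. The statements about $\Sigma$ follow because $\mu_i$ has density $\pi^{-1}\im m_i$ on the interval.
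\end{IEEEproof}

\begin{lem}\label{lem:3}
For $t$ in a gap, $\alpha(t)$ is the unique attracting fixed point of $A-tI$. For $t$ in a band, there is no attracting fixed point.
\end{lem}

\begin{IEEEproof}
Let $e$ range over the directed edges. In a gap, $u_e=-\alpha_e'(t)=m_e'/m_e^2$ is positive. Differentiating (\ref{eq:fp}) gives $u=\mathbf{1}+Ju$. Since $J\ge0$, we get $\rho(J)<1$.

Conversely, let $\tilde\alpha$ be an attracting fixed point at $t\notin F$. By the implicit function theorem, it extends to an analytic solution $\tilde\alpha(z)$ near $t$ which is real for real $z$. Also $-\tilde\alpha'(t)=(I-J)^{-1}\mathbf{1}>0$. So, for $z\in\mathbb{H}$ near $t$, both $p_e=-\im\alpha_e$ and $\tilde p_e=-\im\tilde\alpha_e$ are positive. Taking imaginary parts in (\ref{eq:fp}) gives
\begin{align*}
p_{i\to j}=\im z+\sum_{v\in N_i\backslash j}\frac{a_{iv}^2\,p_{v\to i}}{|\alpha_{v\to i}|^2},
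\end{align*}
and likewise for $\tilde p$. Put $\kappa=\max_e|\alpha_e-\tilde\alpha_e|/\sqrt{p_e\tilde p_e}$. Subtracting the two copies of (\ref{eq:fp}) and applying the Cauchy--Schwarz inequality yields
\begin{align*}
|\alpha_e-\tilde\alpha_e|\le\kappa\sqrt{(p_e-\im z)(\tilde p_e-\im z)}
\end{align*}
for every $e$. This forces $\kappa=0$. Hence $\alpha=\tilde\alpha$ is real near $t$, and $t$ lies in a gap.
\end{IEEEproof}

\section{Convergence for Symmetric Systems}\label{sec5}

\subsection{A Dichotomy for the Precision Messages}

Lemma~\ref{lem:3} does not tell us whether the algorithm reaches the fixed point. Finite unwrapped trees can have eigenvalues inside a gap, and the messages can pass close to poles. We control them by showing that these poles carry exponentially little mass.

For $w\in\mathbb{H}$, let $\mathcal{C}_w$ denote the Cauchy law with density $\im w/(\pi|x-w|^2)$. We write $|S|$ for the Lebesgue measure of $S\subset\mathbb{R}$.

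\begin{thm}\label{thm:1}
Let $A$ be any symmetric matrix, and run Algorithm~\ref{alg1} on $A-tI$.
\begin{enumerate}
\item[(a)] For almost every $t\notin\Sigma$, the precision messages converge geometrically to $\alpha(t)$. Quantitatively, suppose $\mu_\bullet$ has no mass in $(t_0-2\gamma,t_0+2\gamma)$, and let $M$ be the largest absolute row sum of $A-t_0I$. Then, for each $k\ge1$ and $0<q<1$,
\begin{align}
|m_\bullet^{(k)}(t)-m_\bullet(t)|\le\frac{8}{\gamma q}\Big(1+\frac{3\gamma}{M}\Big)^{-k}\label{eq:quant}
\end{align}
for all $t\in[t_0-\gamma,t_0+\gamma]$ outside a fraction $q$ of this interval.
\item[(b)] For almost every $t\in\Sigma$, some node has $\im m_i(t)>0$. At every such node, the sequence $m_i^{(k)}(t)=1/a_i^{(k)}$ is dense in $\mathbb{R}$. Moreover, for every measurable $S\subset\{t:\im m_i(t)>0\}$ and every interval $U$,
\begin{align}
\lim_{k\to\infty}\big|\{t\in S:m_i^{(k)}(t)\in U\}\big|=\int_S\mathcal{C}_{m_i(t)}(U)\,dt.\label{eq:cauchy}
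\end{align}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) Assume $t_0=0$ and omit the index $\bullet$. With $T_k$ the Chebyshev polynomial, define
\begin{align*}
P(x)=1+T_k\Big(1+\frac{2(4\gamma^2-x^2)}{M^2}\Big).
\end{align*}
This polynomial has degree $2k$. It is non-negative on $[-M,M]$ and at most $2$ on the support of $\mu$. The bound $T_k(y)\ge\frac12(y+\sqrt{y^2-1})^k$ for $y\ge1$ gives
\begin{align*}
P(t)\ge\tfrac12(1+3\gamma/M)^k,\qquad |t|\le\gamma.
\end{align*}
The function $(1-P(x)/P(t))/(x-t)$ is a polynomial in $x$ of degree less than $2k$. Its integrals against $\mu^{(k)}$ and $\mu$ therefore agree, which means that
\begin{align}
m^{(k)}(t)-m(t)=\frac1{P(t)}\left(\int\frac{P(x)\,d\mu^{(k)}(x)}{x-t}-\int\frac{P(x)\,d\mu(x)}{x-t}\right).\label{eq:diff}
\end{align}
The second integral has modulus at most $2/\gamma$.

For the first integral we use Boole's identity \cite{Loomis}: a non-negative measure $\nu$ with finitely many atoms satisfies
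\begin{align*}
\Big|\Big\{t:\Big|\int\frac{d\nu(x)}{x-t}\Big|>s\Big\}\Big|=\frac{2\nu(\mathbb{R})}{s},\qquad s>0.
\end{align*}
Take $d\nu=P\,d\mu^{(k)}$, whose mass is $\int P\,d\mu\le2$. The first integral in (\ref{eq:diff}) then has modulus at most $2/(\gamma q)$ outside a set of measure $2\gamma q$. This proves (\ref{eq:quant}).

By Lemma~\ref{lem:2}, every gap is covered by countably many intervals on which (\ref{eq:quant}) applies to all indices. Taking $q=(k+1)^{-2}$ and using the Borel--Cantelli lemma proves geometric convergence almost everywhere.

(b) The existence of the node follows from Lemma~\ref{lem:2}. Let $\phi(w)=(w-\mathrm{i})/(w+\mathrm{i})$, and let $p\ge0$ be an integer. The functions $\phi(m_i^{(k)})^p$ are analytic on $\mathbb{H}$, are bounded by one, and converge pointwise to $\phi(m_i)^p$. Each is the Poisson integral of its boundary values, and the Poisson kernels span a dense subspace of $L^1(\mathbb{R})$. Since $S$ is bounded, it follows that
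\begin{align*}
\int_S\phi(m_i^{(k)}(t))^p\,dt\ \longrightarrow\ \int_S\phi(m_i(t))^p\,dt=\int_S\int_{\mathbb{R}}\phi^p\,d\mathcal{C}_{m_i(t)}\,dt.
\end{align*}
Now $m_i^{(k)}(t)$ is real, so $\phi(m_i^{(k)}(t))$ lies on the unit circle. The display and its complex conjugate give convergence of all the Fourier coefficients of its distribution. The distributions thus converge weakly. The limit has no atoms, and (\ref{eq:cauchy}) follows.

Finally, fix $k_0$ and an open interval $U$ with rational endpoints. Let $S$ consist of those $t$ with $\im m_i(t)>0$ and $m_i^{(k)}(t)\notin U$ for all $k\ge k_0$. The left side of (\ref{eq:cauchy}) is zero, while the integrand on the right is positive. Hence $|S|=0$. A countable union over $i$, $k_0$ and $U$ proves density.
\end{IEEEproof}

\begin{rem}\label{rem:time}
Suppose $\|\breve A^{-1}\|\le1/(2\gamma)$, and shift the diagonal by a uniform random number in $[-\gamma,\gamma]$. By (\ref{eq:quant}), with probability $1-q$, all variance estimates are within $\xi$ of their limits after
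$O\big((M/\gamma)\log(2+n/(\gamma q\xi))\big)$
iterations. No other property of the graph enters.
\end{rem}

\subsection{The Convergence Criterion and the Exact Rate}

We can now state the main result.

\begin{thm}\label{thm:2}
For every graph $G$ and almost every symmetric $A$ on $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg1} converges on $A$;
\item[(ii)] $\breve A$ is invertible, and the fixed point $\alpha(0)$ has $\rho(B)<1$;
\item[(iii)] $A$ has a stable fixed point.
\end{enumerate}
When they hold, $x^{(k)}\to x^\star$ and
\begin{align}
\limsup_{k\to\infty}\|x^{(k)}-x^\star\|^{1/k}\le\rho(B),\label{eq:rate}
\end{align}
with equality for all initial values $b_{i\to j}^{(0)}$ outside a proper affine subspace.
\end{thm}

\begin{IEEEproof}
By Fubini's theorem, it suffices to fix $A$ with distinct diagonal entries and prove the result for $A-tI$ for almost every $t$. Lemmas~\ref{lem:2} and~\ref{lem:3} show that (ii) and (iii) are equivalent. In a band both fail, and (i) fails almost everywhere by Theorem~\ref{thm:1}(b).

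Consider a gap. By Theorem~\ref{thm:1}(a), Lemma~\ref{lem:1} applies for almost every $t$. If $\rho(B)<1$, then $\epsilon^{(k)}\to0$, and (\ref{eq:err}) gives (i) and (\ref{eq:rate}). If $\rho(B)>1$, some initial values make $\epsilon^{(k)}$ unbounded, so (i) fails.

If $\rho(B)=1$, then the real matrix $B$ has eigenvalues $\lambda$ and $\bar\lambda$ with $\lambda\bar\lambda=1$. Thus $\det(I-B\otimes B)=0$. As a function of $z$, this determinant is analytic on $\mathbb{H}$ and across the gap, and it tends to one as $z\to\mathrm{i}\infty$. It therefore has only countably many zeros in the gap.

It remains to prove equality in (\ref{eq:rate}). For large $z$,
\begin{align*}
\beta_{ij}(z)=a_{ij}^2\,m_{i\to j}(z)\,m_{j\to i}(z)=\frac{a_{ij}^2}{z^2}\Big(1+\frac{a_{ii}+a_{jj}}{z}+O(z^{-2})\Big).
\end{align*}
Adjacent edges thus give different analytic functions, which agree at only countably many points of the gap. At all other points, the last part of Lemma~\ref{lem:1} applies.
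\end{IEEEproof}

\subsection{Positive Definite Systems}

A positive definite matrix can have an indefinite unwrapped tree. So Theorem~\ref{thm:2} appears to allow Gaussian BP to converge after producing negative precisions. The next result excludes this. A related counting formula for the infinite tree appears in \cite{Banks}.

\begin{thm}\label{thm:3}
Let a symmetric $A$ have a stable fixed point. Put $V_\pm=\{i:\pm\alpha_i>0\}$, and let $E_\pm$ be the set of edges within $V_\pm$ on which $\beta_{ij}>1$. Then $A$ has exactly
\begin{align}
|V_-|+|E_+|-|E_-|\label{eq:inertia}
\end{align}
negative eigenvalues. If $A$ is positive definite, every precision message is positive at every iteration.
\end{thm}

\begin{IEEEproof}
For each edge, (\ref{eq:fp}) gives
\begin{align*}
\begin{bmatrix}\alpha_{i\to j}&a_{ij}\\a_{ij}&\alpha_{j\to i}\end{bmatrix}^{-1}
=\begin{bmatrix}1/\alpha_i&c_{ij}\\c_{ij}&1/\alpha_j\end{bmatrix},\qquad
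c_{ij}=\frac{\zeta_{j\to i}}{\alpha_i}=\frac{\zeta_{i\to j}}{\alpha_j}.
\end{align*}
Let $C(u)$ be the direct sum of these inverses, with each $c_{ij}$ replaced by $uc_{ij}$. Define $(Sx)_{i\to j}=x_i$ and
\begin{align*}
Q(u)=\begin{bmatrix}\mathrm{diag}\{(1-|N_i|)\alpha_i\}&S^T\\S&-C(u)\end{bmatrix},\qquad 0\le u\le1.
\end{align*}
A null vector $(x,p)$ of $Q(u)$ satisfies
\begin{align*}
\alpha_ix_i=p_{i\to j}+u\zeta_{j\to i}p_{j\to i},\qquad
\sum_{j\in N_i}p_{i\to j}=(|N_i|-1)\alpha_ix_i.
\end{align*}
Summing the first equation over $j$ gives $\alpha_ix_i=u\sum_{v}\zeta_{v\to i}p_{v\to i}$, and hence $p=uBp$. So $p=0$ and $x=0$. The inertia of $Q(u)$ is therefore constant.

The Schur complement of $-C(u)$ in $Q(u)$ equals $\mathrm{diag}\{\alpha_i\}$ at $u=0$. By (\ref{eq:fp}), it equals $A$ at $u=1$. Writing $n_\pm$ for the numbers of positive and negative eigenvalues, we obtain
\begin{align*}
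n_-(A)=|V_-|+n_+(C(0))-n_+(C(1)).
\end{align*}
The block of an edge has determinant $(1-u^2\beta_{ij})/(\alpha_i\alpha_j)$, where $\beta_{ij}=c_{ij}^2\alpha_i\alpha_j\ne1$. Its inertia changes only if $\beta_{ij}>1$, in which case it passes from definite to indefinite. This proves (\ref{eq:inertia}).

Since $J\ge0$ and $\rho(J)<1$, the product of the $\zeta^2$ around any directed cycle is below one. So the edges with $\beta_{ij}>1$ form a forest, and $|E_-|<|V_-|$ unless $V_-$ is empty. If $A$ is positive definite, it follows that $V_-$ and $E_+$ are both empty. Then $\alpha_{i\to j}=\alpha_i/(1-\beta_{ij})>0$, and induction in (\ref{eq:alg}) gives $a_{i\to j}^{(k)}\ge\alpha_{i\to j}$ for all $k$.
\end{IEEEproof}

Combining Theorems~\ref{thm:2} and~\ref{thm:3} gives the following.

\begin{cor}\label{cor:1}
For almost every positive definite $A$, if any precision message is ever negative, then Algorithm~\ref{alg1} does not converge on $A$.
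\end{cor}

\section{Convergence for Non-symmetric Systems}\label{sec6}

We now show that Theorem~\ref{thm:2} has no tractable counterpart without symmetry. Given a Boolean circuit $\Phi:\{0,1\}^q\to\{0,1\}^q$, say that $\Phi$ {\em halts} if some iterate $\Phi^j(0)$ has first bit one. Deciding this is PSPACE-complete, since $\Phi$ can be the transition map of a polynomial-space machine \cite{Papa}.

\begin{thm}\label{thm:4}
For every $\varepsilon>0$ there are constants $\delta>0$ and $\Delta$, and a polynomial-time algorithm which maps each circuit $\Phi$ to a rational matrix $A$ whose graph has degree at most $\Delta$. Let $\mathcal{U}$ be the set of matrices on this graph whose entries differ from those of $A$ by less than $\delta$. Then the following hold.
\begin{enumerate}
\item[(a)] In every matrix of $\mathcal{U}$, all rows but one are dominant, and the remaining row has $\varrho_i<1+\varepsilon$.
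\item[(b)] Almost every matrix in $\mathcal{U}$ has a stable fixed point.
\item[(c)] If $\Phi$ halts, Algorithm~\ref{alg1} converges on almost every matrix in $\mathcal{U}$. Otherwise it converges on none.
\end{enumerate}
\end{thm}

Every edge carries messages in both directions, so gates cannot be wired together directly. We build a strongly dominant ring through which a pulse of nearly vanishing precision messages travels one way, while its reflections decay. The pulse applies $\Phi$ once per lap. The non-dominant row serves only to launch it.

\subsection{Building Blocks}

Assign a small non-zero number $\beta$ to each edge of a graph, and put $y=\beta/(1-\beta)$. Define a matrix by
\begin{align}
a_{ii}=1+\sum_{j\in N_i}y_{ij},\qquad a_{ij}a_{ji}=y_{ij}(1+y_{ij}),\qquad |a_{ij}|=|a_{ji}|.\label{eq:medium}
\end{align}
Negative values of $\beta$ are where non-symmetry enters. In the variables $h_{i\to j}^{(k)}=a_{ij}a_{ji}/a_{i\to j}^{(k)}-y_{ij}$, the precision update becomes
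\begin{align}
h_{i\to j}^{(k)}=f_{\beta_{ij}}\Big(\sum_{v\in N_i\backslash j}h_{v\to i}^{(k-1)}\Big),\qquad
f_\beta(s)=\frac{\beta s}{1-s+\beta s},\label{eq:h}
\end{align}
starting from $h_{i\to j}^{(-1)}=-y_{ij}$. Indeed, $a_{i\to j}^{(k)}=1+y_{ij}-s$, where $s$ is the sum in (\ref{eq:h}). In the construction below, ``message'' refers to $h$.

A {\em cell} is a graph with three layers: input nodes, hidden nodes and one output node. In an {\em ideal run}, an input node of {\em value} $s$ sends $f_\beta(s)$ along each of its edges. The hidden nodes, and then the output node, apply (\ref{eq:h}), taking all messages not coming from the previous layer to be zero. The value of such a node is the sum of the messages it receives.

\begin{lem}\label{lem:4}
For all small $\eta>0$ there are numbers $\sigma,\sigma_0,v_0,v_1\in(0,1)$ and the following cells. Each has at most nine hidden nodes, and the stated ideal runs meet no pole.
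\begin{enumerate}
\item Three {\em supply cells} map $\sigma\mapsto\sigma$, $\sigma\mapsto\sigma_0$ and $\sigma_0\mapsto\sigma$, each with zero derivative.
\item For each symmetric Boolean function $g$ of two bits, a {\em gate} maps $(\sigma,v_\chi,v_{\chi'})\mapsto v_{g(\chi,\chi')}$ and $(\sigma,0,0)\mapsto v_0$. At these points it has zero derivative in its last two inputs.
\item A {\em switch} maps $(\sigma,v_\chi)\mapsto\sigma+\chi/6$ for $\chi\in\{0,1\}$.
\end{enumerate}
As $\eta\to0$, we have $\sigma,\sigma_0\to1$, and the following tend to zero:
\begin{itemize}
\item all edge parameters $\beta$;
\item all messages sent backwards in the stated runs;
\item the messages sent into a gate by an input of value $v_0$ or $v_1$;
\item the numbers $f_\beta(\sigma_0)$, for the edges at the output of the cell $\sigma\mapsto\sigma_0$.
\end{itemize}
\end{lem}

The proof is in the Appendix. The first input of a cell is called its {\em supply input}.

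\subsection{Proof of Theorem~\ref{thm:4}}

\begin{IEEEproof}
{\em Step 1: The ring.} Take $2L$ layers arranged cyclically, and call layer $2\ell$ {\em stage} $\ell$. Each stage has $2^D$ {\em bit nodes}, where $D\ge1$. It also has one {\em supply node} for each binary word of length at most $D$. The node of the empty word is the {\em root}. Every node of a stage is the output of its own cell, whose inputs lie in the previous stage.

A supply node is the output of a supply cell. This cell reads the word obtained by deleting the last letter, except that the root reads the root. The $j$-th bit node is the output of a gate which reads the $j$-th word of length $D$ and two bit nodes.

The gates of stages $1,\ldots,D+1$ copy the bits. The following stages evaluate $\Phi$, and the remaining ones copy again. Every bit is stored twice, so that the inputs of a gate are distinct nodes. Fan-out is kept bounded by copying. In one stage $\ell_0<L$ after the evaluation of $\Phi$, the cell of the root is replaced by a switch reading the root and the first bit.

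Let $o$ be the root of stage $0$. Its cell is $\sigma\mapsto\sigma_0$, and the cells reading it are $\sigma_0\mapsto\sigma$. All other supply cells are $\sigma\mapsto\sigma$.

We pad with copying stages so that $L>\max\{2D+2,K\}$, where $K\ge2$ is a constant chosen in Step~3. The ring has polynomial size, and its degrees are less than an absolute constant $\Delta$. Put $\theta=1/(4\Delta)$. Fix $\eta$ so small that
\begin{align}
|\beta_{ij}|,\ |y_{ij}|,\ |a_{ij}|\le\frac{1}{10\Delta}\quad\text{on every edge},\qquad \sigma_0>\tfrac34.\label{eq:small}
\end{align}
We also require that all $f_\beta(\sigma+1/6)$, and all the small quantities listed in Lemma~\ref{lem:4}, have modulus at most $\theta/2$.

{\em Step 2: The intended run.} Suppose $o$ receives an extra input $\sigma_0$ in a single iteration, which we call time $0$. Suppose also that at least $K$ iterations precede it. Declare $o$ {\em active} at time $0$, with ideal value $\sigma_0$.

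Whenever the supply input of a cell is active with ideal value $\sigma$ or $\sigma_0$, its hidden nodes and then its output are active at the next two times. Their ideal values are those of the ideal run, with inactive inputs counted as zero. Thus the nodes active at time $k$ lie in layer $k\bmod 2L$.

In the first lap, the active words of stage $j\le D$ are those of length at most $j$. The bit nodes first become active at stage $D+1$, all with value $v_0$. From then on, each lap applies $\Phi$ once.

If $\Phi$ does not halt, this continues forever. If it halts, the switch eventually outputs $\sigma+1/6$. Then, $j\ge1$ stages later, all words of length at most $j$ are inactive. After $D+1$ stages no node is active.

{\em Step 3: The true run follows the intended run.} Allow every update (\ref{eq:h}) an additive error of at most $d/4$, for a small constant $d\le\theta$. Call a message a {\em signal} if it goes from an active node to a node that is active at the next time. Call all other messages {\em background}. We prove by induction on time that all background messages have modulus at most $\theta$, and that active nodes stay close to their ideal values.

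An inactive node receives only background messages. Its sums satisfy $|s|\le1/4$, where $|f_\beta(s)|\le2|\beta||s|$. By (\ref{eq:small}), each of its outgoing messages satisfies
\begin{align}
|h^{(k)}_{i\to j}|\le\tfrac12\max_v|h^{(k-1)}_{v\to i}|+d/4\le\theta.\label{eq:contract}
\end{align}

Choose $K$ with $2^{-K}\le d/2$. We claim that a background message entering an active node at time $k$ has modulus at most $d$. There are two cases.
\begin{itemize}
\item It comes from layer $k+1$. For $1\le j\le K$, the messages at time $k-j$ on which it depends are sent from layers $k+2-j,\ldots,k+j$. These exceed $k-j$ by between $2$ and $2K<2L$, so none of their senders is active. Apply (\ref{eq:contract}) $K$ times.
\item It comes from an inactive node in layer $k-1$. This happens only at $o$ at time $0$, and at the gates reading stage $D$ in the first lap. In the former case nothing has yet been active. In the latter, since $L>2D$, an active node could have influenced the message only along a forward path. No such path reaches a bit node by stage $D$. So (\ref{eq:contract}) again applies $K$ times.
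\end{itemize}

Only finitely many ideal runs occur, and they avoid poles. Hence Taylor's theorem gives constants $C\ge1$ and $e_0>0$, depending only on $\eta$, with the following property. If $d\le e_0$ and the active inputs of a cell deviate by at most $e\le e_0$, then its output deviates by at most
\begin{align*}
C(e^2+d)\ \ \text{(supply cell)},\qquad C(e^2+d+e_s)\ \ \text{(gate)},\qquad C(e+d)\ \ \text{(switch)}.
\end{align*}
Here $e_s$ is the deviation of the supply input.

Active nodes also send background messages. These are their backward messages, including those of $o$ at time $0$, the messages of a switch output of value $\sigma+1/6$, and the messages from bit nodes into inactive gates. By Step~1, their ideal moduli are at most $\theta/2$. After decreasing $e_0$, their true moduli are at most $\theta$.

Take $d$ so small that $e=5C^3d$ satisfies $e\le e_0$ and $e^2\le d$, and that $4\Delta d<1-\sigma_0$. The supply input of every gate, and of the switch, is the output of a supply cell. Therefore the following bounds are preserved: $2Cd$ for outputs of supply cells, $4C^2d$ for bit nodes, and $5C^3d$ for the switch. This completes the induction.

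By continuity, there is a constant $0<\delta_0\le d$ such that changes of at most $\delta_0$ in the numbers $a_{ii}$ and $a_{ij}a_{ji}$ cause errors of at most $d/4$. These changes may depend on time.

{\em Step 4: Launching the pulse.} Attach to $o$ a path $p_0,\ldots,p_{K+1}$ with unit diagonal entries. Put $\tau=\min\{\varepsilon/5,1/8\}$ and
\begin{align*}
a_{op_0}=a_{p_0o}=\sqrt w,\qquad a_{p_{K-1}p_K}=1-2\tau,\qquad a_{p_Kp_{K-1}}=\frac{W}{1-2\tau}.
\end{align*}
All other edge entries on the path equal $\tau$.

Messages sent into the path never return. The path thus affects the ring only by adding $\iota_k=w/a_{p_0\to o}^{(k)}$ to the sums at $o$ in iteration $k+1$. Here $\iota_k/w$ is the corner entry of the inverse of the matrix on $p_0,\ldots,p_{\min\{k,K+1\}}$.

For $k<K$, this entry is at most $2$. For $k=K$, it is a non-constant M\"obius function $R(W)$. The pole $W_\infty$ of $R$ is the last pivot in the elimination of $p_0,\ldots,p_{K-1}$, so $0<W_\infty<1$. For $k>K$, the entry is $R(W/(1-\tau^2))$.

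Choose $W$ so that $wR(W)=\sigma_0$. As $w\to0$, we have $W\to W_\infty$, so $\iota_k=O(w)$ for all $k\ne K$. Fix $w$ small enough that $0<W<1$ and these inputs have modulus below $\delta_0/4$. They can then be treated as changes of $a_{oo}$, and $\iota_K=\sigma_0$ is the extra input of Step~2.

For small $w$, every row except $p_K$ is dominant, and $\varrho_{p_K}<1+4\tau<1+\varepsilon$. All constants are independent of $\Phi$, and the entries come from a fixed finite set. So there is a constant $\delta>0$ such that (a) and Steps~2--3 hold after any change of at most $2\delta$ in the entries. Rounding the entries to rationals within $\delta$ defines $A$.

{\em Step 5: Conclusion.} Consider a matrix in $\mathcal{U}$. Once $\iota_k$ is constant, the update on the ring maps the cube $\{|h|\le\theta\}$ into itself, and $a_{i\to j}\ge1/2$ there. By (\ref{eq:small}), for small $\delta$ this map is a contraction. At its fixed point $|h|\le d$, and the ring blocks of $B$ and $J$ have absolute row sums below $1/2$. The path contributes only nilpotent blocks.

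We must check that the limits on the path are finite and non-zero. They are quotients of products of contiguous principal minors of the matrix on $o,p_0,\ldots,p_{K+1}$, with $a_{oo}$ replaced by $\alpha_{o\to p_0}$. The minors not involving $o$ are non-zero for almost every matrix. The minor on $o,p_0,\ldots,p_j$ is the minor on $p_0,\ldots,p_j$ multiplied by $\alpha_{o\to p_0}-\iota_j$. This factor is non-zero because $|\alpha_{o\to p_0}-1|\le2\Delta d$, while $\iota_j$ is within $d$ of $0$ or $\sigma_0$. This proves (b).

If $\Phi$ halts, the messages eventually enter the cube. They then converge to this stable fixed point, and (\ref{eq:err}) shows that Algorithm~\ref{alg1} converges.

If $\Phi$ does not halt, the ring messages entering $o$ sum to more than $1/2$ once in every later lap, and to at most $1/4$ at all other times. So $a_o^{(k)}$ has no limit. This proves (c).
\end{IEEEproof}

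\begin{rem}
By Theorem~\ref{thm:2}, the corresponding question for symmetric matrices is whether the box contains a matrix with a stable fixed point. With Lyapunov matrices as witnesses, this is an existential sentence over the reals of polynomial length. A criterion of that form for non-symmetric matrices would make the existential theory of the reals PSPACE-hard.

Two further differences need no complexity assumption. Without symmetry, (iii) of Theorem~\ref{thm:2} fails to imply (i) on a set of positive measure. Also, if $\Phi$ is a binary counter, the messages oscillate for $2^{n^c}$ iterations before converging, for some $c>0$. This contrasts with Remark~\ref{rem:time}.
\end{rem}

\begin{rem}\label{rem:ae}
Take a non-halting matrix above that has a stable fixed point and no division by zero. Replace each node $i$ by two nodes $i^\pm$ with diagonal entries $\pm a_{ii}$. For each edge, join equal signs if $a_{ij}a_{ji}>0$ and opposite signs otherwise, using the entry $|a_{ij}a_{ji}|^{1/2}$. The resulting symmetric matrix has precision messages $\pm a_{i\to j}^{(k)}$. It has a stable fixed point, by the row sum bounds of Step~5, but the algorithm does not converge. Hence ``almost every'' cannot be removed from Theorem~\ref{thm:2}.
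\end{rem}

\section{Illustrating Examples}\label{sec7}

Both examples can be worked out in closed form.

\subsection{Example 1: An Indefinite Loop}

Take a loop of even length with diagonal entries $c>0$ and edge entries alternating between $1$ and $1/2$. Then $\Sigma=c\pm[1/2,3/2]$, so $\breve A$ is invertible exactly when $c>3/2$ or $c<1/2$. The first range is diagonal dominance. In the second, $A$ is indefinite.

On a single loop, $\rho(J)=\rho(B)^2$, so every attracting fixed point is stable. By Theorem~\ref{thm:1} and Lemma~\ref{lem:1}, the algorithm converges for almost every $c$ in both ranges, and for almost no $c$ between them. Transfer matrices give $\rho(B)=|\lambda|^{1/2}$, where
\begin{align*}
\lambda+\lambda^{-1}=2c^2-5/2,\qquad|\lambda|<1.
\end{align*}
Near $c=1/4$, we get $\rho(B)\approx0.74$, although the Jacobi iteration matrix has spectral radius about $6$.

\subsection{Example 2: A Gaussian Model}

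Take the complete graph on four nodes with diagonal entries $c>1$ and edge entries $1$. This matrix is positive definite, and $\Sigma=[c-2\sqrt2,c+2\sqrt2]$. For $c>2\sqrt2$,
\begin{align*}
\alpha_{i\to j}=\frac{c+\sqrt{c^2-8}}{2},\qquad \rho(B)=\frac{2}{\alpha_{i\to j}}.
\end{align*}
So the algorithm converges for $c>3$. For $2\sqrt2<c<3$, the precision messages converge but $\rho(B)>1$. For almost every $c\in(1,2\sqrt2)$, the variance estimates are dense in $\mathbb{R}$. Their limit law in (\ref{eq:cauchy}) has parameter $4/(c-3\mathrm{i}\sqrt{8-c^2})$.

\section{Conclusions}\label{sec8}

We have characterised, up to a null set, the symmetric matrices on which the message-passing solver converges, and found its exact rate (Theorems~\ref{thm:1}--\ref{thm:3}). For non-symmetric matrices, the same question becomes PSPACE-hard as soon as one row may violate diagonal dominance (Theorem~\ref{thm:4}).

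Convergence here means convergence of all the messages. We have not determined when the estimates $x^{(k)}$ can converge while the precision messages do not. It is also left open whether equality in (\ref{eq:rate}) holds almost always for the particular initial values $b_{i\to j}^{(0)}=b_i$.

\section*{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:4}]
Write a value as $1/(1+r)$. Direct calculation gives
\begin{align*}
f_\beta\Big(\frac1{1+r}\Big)=\frac{\beta}{\beta+r},\qquad f_\beta\circ f_{\beta'}=f_{\beta\beta'}.
\end{align*}
Thus a node with $r>0$ can deliver any $h\notin\{0,1\}$ through an edge with $\beta=rh/(1-h)$. It can deliver the same $h$ through a {\em relay}. This is a hidden node of degree two whose edges carry $|\beta|^{1/2}$ and $\beta/|\beta|^{1/2}$, in that order. A relay sends zero backwards.

In general, a node of value $s$ that received $h$ along an edge returns $f_\beta(s-h)$ along it. This tends to zero if $s-h$ is bounded and $\beta/(1-s+h)\to0$.

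{\em Supply cells.} For small $\nu>0$, put
\begin{align*}
(h_1,h_2,h_3)=\frac{3-\nu}{8+(1+\nu)^2}\,(2,\,2,\,-1-\nu).
\end{align*}
Then $\sum h_l=\sum h_l^2=1/(1+r_\nu)$, where $r_\nu=8\nu/(3-\nu)^2$. Let $\sigma$ and $\sigma_0$ be this sum for $\nu=\eta^2$ and $\nu=\eta^{1/2}$, respectively.

A supply cell has three relays, tuned to its input value, which deliver the triple for its output value. Its derivative vanishes because
\begin{align*}
r\frac{d}{dr}\sum_l\frac{\beta_l}{\beta_l+r}=-\sum_lh_l(1-h_l)=0.
\end{align*}
All edge parameters tend to zero. At the output, $s-h_l$ tends to $1/3$ or $4/3$, so the backward messages tend to zero. In the cell $\sigma\mapsto\sigma_0$, the edges have $\beta=O(\eta)$, whereas $1-\sigma_0$ has order $\eta^{1/2}$. Hence $f_\beta(\sigma_0)\to0$.

{\em The switch.} Define $v_\chi=(1+\chi)/(1+\chi+\eta)$, which corresponds to $r=\eta/(1+\chi)$. Add two relays to the cell $\sigma\mapsto\sigma$. The first delivers $-1/2$ from the supply input. The second comes from the bit input, has total parameter $\eta$, and delivers
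\begin{align*}
\frac{1+\chi}{2+\chi}=\frac12+\frac{\chi}{6}.
\end{align*}
The output is $\sigma+\chi/6$. The possible limits of $s-h$ are $1/3$, $1/2$, $4/3$, $3/2$ and $5/3$. None equals one, so the backward messages tend to zero.

{\em Gates.} Use eight hidden nodes $l=1,\ldots,8$ and one relay. The supply input delivers $1-\eta l$ to node $l$. Through the relay, it delivers $1-\eta c$ to the output, where $c>0$ is a constant chosen below. These connections have total parameters $O(\eta)$.

Join each bit input to each node $l$ with $\beta=-\eta^2$. An input of value $v_\chi$ then delivers $-\eta\xi_\chi$, where
\begin{align*}
\xi_\chi=\frac{1+\chi}{1-\eta(1+\chi)}.
\end{align*}
So node $l$ has value $u_l=1-\eta(l+X)$, and the bit inputs enter only through $X$. In the stated runs, $X$ is one of the four points $0$, $2\xi_0$, $\xi_0+\xi_1$ and $2\xi_1$. These tend to $0$, $2$, $3$ and $4$.

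Join node $l$ to the output with $\beta=-\eta^2\omega_l$. The output value is $1-\eta\Psi(X)$, where
\begin{align*}
\Psi(X)=c+\sum_{l=1}^8\frac{\omega_lu_l}{l+X-\eta\omega_lu_l}.
\end{align*}
At each of the four points we require $\Psi'=0$ and $\Psi=1/(1+\chi+\eta)$, with $\chi$ the desired output bit.

At $\eta=0$, we have $\Psi=c+\sum_l\omega_l/(l+X)$. The sum ranges over all fractions with denominator $\prod_l(X+l)$ and numerator of degree at most seven. By Hermite interpolation, the eight conditions form a non-singular linear system for $\omega$.

The solution is affine in $c$, and its slopes are the residues of
\begin{align*}
\frac{X^2(X-2)^2(X-3)^2(X-4)^2}{\prod_{l=1}^8(X+l)}.
\end{align*}
These residues are all non-zero, so we can fix $c$ with $|\omega_l|>24$ for every $l$. The implicit function theorem then gives an exact solution for all small $\eta$.

It remains to bound the backward messages. On edges coming from the supply input or the relay, $s-h=O(\eta)$. On an edge from a bit input, $1-s+h\ge\eta$ and $|\beta|=\eta^2$. On the edge from node $l$ to the output, $\beta=O(\eta^2)$ and
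\begin{align*}
|1-s+h|=\eta\Big|\Psi(X)-\frac{\omega_l}{l+X}\Big|+O(\eta^2)\ge\frac{\eta}{2},
\end{align*}
since $|\Psi|\le1$, $|\omega_l|>24$ and $l+X\le12+O(\eta)$. In each case the backward message tends to zero.
\end{IEEEproof}

\end{document}
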